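# THE NUMBER OF ROUNDING FORMULAS NEEDED FOR PARAMETRIC INTEGER PROGRAMMING IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

A firm holds integer quantities $b$ of $n$ resources and solves

$$\text{Max } (z=c_B\cdot t+c_N\cdot x)\quad\text{subject to}\quad Bt+Nx=b,\quad t,x\geq 0\text{ and integer.}\tag{1}$$

Here $B$ is a non-singular $n\times n$ integer matrix, $N$ is an $n\times m$ integer matrix, and the columns of $(B,N)$ include the unit vectors. Put $D=|\det B|$ and $p^*=c_BB^{-1}$, and suppose that the reduced costs $\pi=p^*N-c_N$ are non-negative. Every feasible program has $z=p^*\cdot b-\pi\cdot x$. If the sign conditions on $t$ are dropped, the least loss due to indivisibility is

$$\phi(b)=\text{Min }\{\pi\cdot x:\ x\geq0\text{ and integer},\ B^{-1}(b-Nx)\text{ integer}\}.\tag{2}$$

The endowments fall into $D$ classes modulo the columns of $B$, and $\phi$ is constant on each class. Gomory [8] showed that $z(b)=p^*\cdot b-\phi(b)$ whenever all components of $B^{-1}b$ are large enough. We call such endowments non-degenerate. If $b^{(i)}$ denotes $b$ with one more unit of resource $i$, the marginal revenue productivity of that resource is then

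$$MRP_i=p_i^*-\phi(b^{(i)})+\phi(b).\tag{3}$$

C. R. Frank [7] sought a closed form for $\phi$, to take the place of a table with $D$ entries. He fixed one sequence of $K\leq m$ Gomory cuts and expressed the resulting program in terms of $K$ successive remainders of linear functions of $b$. The program is optimal whenever it is feasible. He reported a rule for choosing the cuts which succeeds for $m\leq2$, and he asked whether some rule succeeds for every $b$ when $m$ is larger. He also asked how often his rule fails.

For $m=2$, explicit solutions can be obtained from continued fractions (see Rødseth [13]). In any fixed dimension, Kannan [11] and Eisenbrand and Shmonin [5] showed that polynomially many rounded linear expressions suffice to find a feasible point for every right-hand side which admits one. The degree of their polynomial is $m^{O(m)}$. The degree $m-1$ can be obtained from the argument by which Shevchenko [15], Hayes and Larman [10], and Cook, Hartmann, Kannan and McDiarmid [3] count the vertices of an integer hull (see Lemma 1). For the number of vertices, that degree cannot be lowered [1].

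The purpose of this paper is to determine how many formulas are needed when the objective is given and only the endowment varies. The number $m$ is held fixed, and constant factors may depend on it. We prove the following about (2).

(a) A list of $O((\log 2D)^{\lfloor (m-1)/2\rfloor})$ formulas, each using $m$ remainders, solves the problem for every $b$. This order is exact in the worst case. It is bounded precisely when $m\leq2$.

(b) A list of $O((\log 1/\varepsilon)^{\lfloor (m-1)/2\rfloor})$ formulas solves all but a fraction $\varepsilon$ of the classes, however large $D$ may be. With tables prepared in advance, $\phi$ can be evaluated exactly in a number of arithmetic operations whose average over the classes depends on $m$ alone.

(c) For every $m\geq3$ there are programs in which a single formula for $\phi$, built from linear operations and remainders, needs at least a constant times $\log D$ remainders. Hence no rule for choosing the cuts makes Frank's method work for every endowment.

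The upper and lower bounds in (a) are proved more generally, for any fixed numbers of variables and inequalities.

## I.

Let $\Lambda\subseteq\mathbb Z^r$ be a lattice of rank $d\geq 1$. Let $\Delta$ be the largest absolute value of a $d\times d$ minor of a basis of $\Lambda$. For a fixed vector $\pi$ and a variable $\beta\in\mathbb Z^r$, consider

$$\text{Min }\pi\cdot x\quad\text{subject to}\quad x\in\beta+\Lambda,\quad x\geq0.\tag{4}$$

This is an integer program with $d$ variables and $r$ inequalities, of full column rank, written in terms of its slacks.

Problem (2) is the case $r=d=m$, $\Delta=D$, with $\Lambda=\{x\in\mathbb Z^m: B^{-1}Nx\text{ integer}\}$. For $\beta$ we take the $x$ part of the solution of $Bt+Nx=b$ which uses only the unit columns. This is a linear function of $b$. Problem (1) itself, with degenerate endowments included, is a case of (4) with $r=n+m$ and $d=m$.

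DEFINITION: A *formula with $K$ integer parts* computes numbers $\nu_1,\dots,\nu_K$, where $\nu_j$ is the integer part of an affine function of $\beta,\nu_1,\dots,\nu_{j-1}$. It returns an affine function of $\beta,\nu_1,\dots,\nu_K$. The coefficients are arbitrary real constants. A *rounding formula* is one of the special form

$$x=\beta-\sum_{j=1}^d\big(\lfloor q_j\cdot\beta\rfloor+\delta_j\big)\,g_j,\tag{5}$$

where $g_1,\dots,g_d$ is a basis of $\Lambda$, the $\delta_j$ are integers, and $q_i\cdot g_j$ is 1 for $i=j$ and 0 otherwise.

Frank's recursion is a formula with $K\leq m$ integer parts. In problem (2), the right side of (5) is an affine function of the fractional parts of the numbers $q_j\cdot\beta$, and these are constant terms of Gomory cuts. A rounding formula always returns a point of $\beta+\Lambda$. A list of them is used by evaluating all and keeping the cheapest non-negative result.

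Logarithms are to base 2. **All constants, including those implied by $O(\cdot)$, depend only on $r$.** Put

$$k=\Big\lfloor\frac{r-1}{2}\Big\rfloor,\qquad \kappa=\min(d-1,k).\tag{6}$$

THEOREM 1: *For every $\Lambda$ and $\pi$ there is a list of $O((\log2\Delta)^\kappa)$ rounding formulas such that, whenever (4) has an optimal solution, one of them gives an optimal solution.*

THEOREM 2: *Let $r=d$ and $\pi\geq0$, so that $\mathbb Z^r$ has $D=\Delta$ classes modulo $\Lambda$.*

*(a) For $0<\varepsilon\leq1/2$, some list of $O((\log1/\varepsilon)^\kappa)$ rounding formulas gives an optimal solution for every $\beta$ outside a fraction at most $\varepsilon$ of the classes.*

*(b) There is a procedure which solves (4) exactly for every $\beta$ and whose number of operations, averaged over the $D$ classes, is $O(1)$. It uses a table of $O((\log 2D)^\kappa+\log\log4D)$ rational numbers depending only on $\Lambda$ and $\pi$. An addition, multiplication, comparison or integer part counts as one operation.*

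THEOREM 3: *Let $r\geq d$ and $\kappa\geq1$. There is a constant $c>0$ such that, for every large $\Delta_0$, some $\Lambda$ with $\Delta\leq\Delta_0$ and some positive integer vector $\pi$ have the following property. Suppose that $F$ formulas have at most $K$ integer parts each, and that for every feasible $\beta$ one of them gives the optimal value of (4). Then*

$$F\,(K+1)^\kappa\geq c\,(\log\Delta_0)^\kappa.\tag{7}$$

*If $r=d$, the example can be put in the form (1), and (7) holds even if only non-degenerate endowments are considered.*

Thus for all $r\geq d$ the worst-case number of rounding formulas has the exact order $(\log\Delta)^\kappa$.

## II.

We first remove ties. By Graver [9], $\Lambda$ has a finite subset $G$ such that, for any linear cost, every non-optimal feasible point of (4) can be improved by adding a member of $G$. Add to $\pi$ a positive vector so small that every $g\in G$ of negative cost keeps a negative cost. If the old problem has an optimum, then the new one has an optimum, and it is optimal for the old one. By avoiding countably many hyperplanes we may also arrange that $\pi\cdot v\neq0$ for all non-zero $v\in\Lambda$. We assume this through Section IV.

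DEFINITION: A real vector $x>0$ is *unimprovable* if no $v\in\Lambda$ has $x+v\geq0$ and $\pi\cdot v<0$. A *cube of side $\rho$* is a set of positive vectors obtained by confining each $\log x_i$ to an interval of length $\rho$.

If $x^*$ is optimal in (4), then $x^*+(\frac12,\dots,\frac12)$ is unimprovable, and so is every smaller positive vector.

Let $V$ be an $e$-dimensional subspace spanned by vectors of $\Lambda$. A linear form on $V$ is *integral* if it takes integer values on $\Lambda\cap V$. For a symmetric convex body $C\subset V$, the successive minimum $\lambda_j(C)$ is the least $\lambda$ for which $\lambda C$ contains $j$ independent lattice vectors. Put

$$C_V(x)=\{v\in V:\ |v_i|\leq x_i\text{ for all }i\}.$$

If $x$ is unimprovable, then $\lambda_1(C_V(x))>1$. Otherwise $C_V(x)$ would contain non-zero lattice vectors $v$ and $-v$, and one of them has negative cost.

A *flag* of $V$ is a chain $0=V_0\subset V_1\subset\dots\subset V_e=V$ of subspaces spanned by lattice vectors, with $\dim V_j=j$. The integral forms on $V_j$ which vanish on $V_{j-1}$ are the integer multiples of one such form. Its maximum on $C\cap V_j$ is the $j$-th *height* of $C$. The flag *fits* $C$ if all heights are $O(1)$.

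Section IV shows that a flag yields $O(1)$ rounding formulas which recover all the optimal programs whose bodies it fits. Our main task is therefore to count flags. We use three standard facts.

Property 1. *Let $V_j$ be spanned by independent lattice vectors $u_1,\dots,u_j$ attaining the first $j$ minima of $C$. Then the $j$-th height of $C$ is at most $j!/\lambda_j$. In particular, some non-zero integral form is at most $e!/\lambda_e$ on $C$.*

Measure volume in $V_j$ so that the lattice has determinant 1. If $v$ attains the height $h$, then the convex hull of $\pm v$ and $\pm u_i/\lambda_i$ $(i<j)$ has volume at least $2^jh/(j!\lambda_1\cdots\lambda_{j-1})$. Minkowski's second theorem [2] bounds the volume of $C\cap V_j$ by $2^j/(\lambda_1\cdots\lambda_j)$, and the property follows. We call this flag the *minima flag* of $C$.

Property 2. *If some translate of $C$ in $V$ contains no lattice point, then $\lambda_e(C)>2/e$.*

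This follows by rounding the coordinates of the center of the translate in the basis $u_1,\dots,u_e$.

A set $I$ of $e$ indices is a *coordinate set* if the $v_i$ $(i\in I)$ determine $v\in V$. We then write, on $V$,

$$v_j=\sum_{i\in I}M_{ji}v_i\quad(j\notin I),\qquad \pi\cdot v=\sum_{i\in I}\gamma_iv_i .$$

Each $\gamma_i$ is non-zero, because the corresponding coordinate axis of $V$ contains a non-zero lattice vector. For a positive vector $y$ let

$$P(y)=\{v\in V:|v_i|\leq y_i\text{ for }i\in I\}.$$

The maximum of a form $a=\sum_{i\in I}a_iv_i$ on $P(y)$ is $|a|_y=\sum_{i\in I}|a_i|y_i$.

Property 3. *Every $x>0$ has a coordinate set, called dominant, for which $|M_{ji}|x_i\leq x_j$ for all $i\in I$, $j\notin I$. For this set, $C_V(x)\subseteq P(x)\subseteq e\,C_V(x)$.*

Choose $I$ to maximize the absolute determinant of the forms $v_i/x_i$ $(i\in I)$, and apply Cramer's rule.

The first lemma is the grouping argument of [3, 10, 15], restated for flags.

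LEMMA 1: *If $x$ ranges over the unimprovable points of a cube of side $\rho\geq1$, then $O(\rho^{e-1})$ flags suffice to fit all the bodies $C_V(x)$.*

PROOF: Group the points by their dominant set $I$, and by the integer parts of the logarithms of the $e-1$ ratios of their coordinates in $I$ to one of those coordinates. Within a group, the bodies $P(x)$ are multiples of one another up to a constant factor, and each has $\lambda_1>1/e$. By Property 1, the minima flag of one of them fits them all. q.e.d.

This argument uses only the fact that an optimal program cannot be moved in two opposite directions. The next lemma makes fuller use of the objective.

LEMMA 2: *Let $x$ be unimprovable and let $I$ be a coordinate set. Suppose that $w>0$ satisfies $|M_{ji}|w_i\leq x_j$ for all $i\in I$, $j\notin I$. Suppose also that $w_h\leq x_h$ for some $h\in I$ maximizing $|\gamma_i|w_i$. Then $\lambda_e(P(w))>1/(2e^3)$.*

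PROOF: Consider the $v\in V$ for which $v_h$ has the sign opposite to $\gamma_h$ and

$$\frac{w_h}{2e}\leq|v_h|\leq\frac{w_h}{e},\qquad 0\leq v_i\leq\frac{w_i}{2e^2}\quad(i\in I,\ i\neq h).$$

Each of them has $x+v\geq0$, and

$$\pi\cdot v\leq|\gamma_h|w_h\Big(-\frac1{2e}+\frac{e-1}{2e^2}\Big)<0.$$

So none is a lattice vector. They include a translate of $P(w)/(4e^2)$, and Property 2 applies. q.e.d.

We now show that, once the $r-e$ coordinates outside $I$ are roughly known, either the others are roughly known as well or one of a few integral forms is very small. The descent through lattice hyperplanes follows Lenstra [12]. Here one hyperplane must serve a whole family of programs at once.

LEMMA 3: *Let $R\geq2$, let $I$ be a coordinate set, and let $X$ be a finite set of unimprovable points such that*

$$x_j\leq Rx'_j,\qquad |M_{ji}|x_i\leq Rx_j\qquad(x,x'\in X,\ i\in I,\ j\notin I).\tag{8}$$

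*Then there are $O(1)$ cubes of side $\log R$ and $O(1)$ non-zero integral forms on $V$ such that every $x\in X$ either lies in one of the cubes or has $|a|_x<1/R$ for one of the forms $a$.*

PROOF: We use induction on $e$. If $e=0$, one cube suffices by (8).

Let $e\geq1$. For $i\in I$ let $w_i$ be the largest value of $x_i$ on $X$. Choose $h$ to maximize $|\gamma_i|w_i$, and choose a point of $X$ attaining $w_h$. By (8), Lemma 2 applies to this point and the vector $w/R^2$. Property 1 then gives a non-zero integral form $a$ with

$$|a|_x\leq|a|_w\leq S\quad(x\in X),\qquad\text{where } S=2e^3e!\,R^2.$$

Put $a$ among our forms and discard the points with $|a|_x<1/R$. Each remaining point has an index $i\in I$ with

$$\frac1{eR}\leq|a_i|x_i\leq S.\tag{9}$$

We treat the points belonging to each $i$ separately.

Let $V'$ be the kernel of $a$. It has the coordinate set $I\setminus\{i\}$, with coefficients

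$$M'_{il}=-a_l/a_i,\qquad M'_{jl}=M_{jl}-M_{ji}a_l/a_i.$$

From (8) and (9) we obtain

$$x_i\leq eRS\,x_i',\qquad |M'_{il}|x_l\leq eRS\,x_i,\qquad |M'_{jl}|x_l\leq(R+eR^2S)x_j.$$

So the hypothesis holds on $V'$ with $R'=8eR^2S$. Since $\log R'=O(\log R)$, the cubes given by induction can be covered by $O(1)$ cubes of side $\log R$.

It remains to lift each form $a'$ given by induction. Write $a'$ in the coordinates $I\setminus\{i\}$ and regard it as a form on $V$. An integral form on $V'$ has an integral extension to $V$, so $a'+\theta a$ is integral for some real $\theta$. By Dirichlet's approximation theorem there are integers $f,f'$ with $1\leq f\leq4RS$ and $|f\theta-f'|\leq1/(2RS)$. The form

$$a''=fa'+(f\theta-f')a$$

is integral and non-zero. Wherever $|a'|_x<1/R'$, we have $|a''|_x<4RS/R'+1/(2R)\leq1/R$. q.e.d.

## III.

Lemma 1 describes a program by $e-1$ orders of magnitude, while Lemma 3 describes it by $r-e$. The smaller of these numbers is at most $k$, and this is the source of the exponent (6). In one borderline case we need a further saving.

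LEMMA 4: *Let $e\geq2$, let $I$ be a coordinate set, and let $u\in V$ be a non-zero lattice vector. Let $y=(y_i)_{i\in I}$ range over vectors in a cube of side $s\geq1$ whose entries are powers of two. Suppose that for each $y$ the body $P(y)$ contains no non-zero lattice vector, and that some non-zero integral form $a$, depending on $y$, has $a(u)=0$ and $|a|_y\leq e!$. Then $O(s^{e-2})$ flags suffice to fit all the $P(y)$.*

PROOF: All indices in this proof belong to $I$. Given $y$, choose $h$ to maximize $|u_i|/y_i$. Any form with $a(u)=0$ satisfies

$$|a_h|y_h\leq\sum_{i\neq h}|a_i|y_i.\tag{10}$$

Let $W(y)$ be the span of the integral forms with $a(u)=0$ and $\sum_{i\neq h}|a_i|y_i\leq e!$. By hypothesis it is not zero.

Among the sets $J\subseteq I\setminus\{h\}$ of size $\dim W(y)$, choose one which maximizes the absolute minor of a basis of $W(y)$ on $J$, multiplied by $\prod_{i\in J}y_i$. By Cramer's rule, $W(y)$ has a basis $a^l$ $(l\in J)$ whose coefficients on $J$ form an identity matrix and which satisfies

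$$|a^l_i|\,y_i\leq y_l\qquad(i\notin J,\ i\neq h).\tag{11}$$

Group the vectors $y$ by $h$, by $J$, by the entries $y_i$ with $i\notin J\cup\{h\}$, and by the ratios among the entries in $J$. These are $(e-1-|J|)+(|J|-1)$ numerical data, so there are $O(s^{e-2})$ groups. We construct one flag for each group.

Within a group, the vectors $(y_i)_{i\neq h}$ are totally ordered. The spaces $W(y)$ are therefore nested. They have the same dimension, so they all equal one space $W$. The member with the largest entries on $J$ supplies a basis of $W$ consisting of integral forms. By (10), these forms have $|a|_y\leq2e!$ for every member $y$. Intersecting their kernels one at a time gives the upper part of a flag, with heights at most $2e!$. It runs from $V$ down to the common kernel $U$ of $W$.

For the lower part, put

$$Y(y)=\{v\in U:\ |v_i|\leq y_i\text{ for }i\notin J\},$$

which contains $P(y)\cap U$. Let $v\in Y(y)$ and $v'=v-(v_h/u_h)u$. Then $v'\in U$, $v'_h=0$, and $|v_i-v'_i|\leq y_i$ for all $i$. From $a^l(v')=0$ and (11) we get $|v'_l|\leq2ey_l$ for $l\in J$. Hence $Y(y)\subseteq(2e+1)P(y)$, and so $\lambda_1(Y(y))>1/(2e+1)$.

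Within the group, $Y(y)$ depends only on $y_h$ and increases with it. The minima flag of the largest $Y(y)$ therefore completes a flag which fits every member. q.e.d.

LEMMA 5: *If $X$ is a finite set of unimprovable points in a cube of side $\rho\geq1$, then $O(\rho^k)$ flags of $V$ suffice to fit all the bodies $C_V(x)$, $x\in X$.*

PROOF: We use induction on $e$. It has at most $r$ steps, so the constants depend only on $r$.

*Case 1: $e\leq k+1$.* Apply Lemma 1.

*Case 2: $r-e<k$.* Write $\lambda(x)=\lambda_e(C_V(x))$. Suppose first that $\lambda(x)>2^\rho$ for some $x\in X$. By Property 1, the hyperplane in its minima flag gives top height at most $e!$ throughout the cube. We apply induction to that hyperplane.

Otherwise assign to each $x$ the least $\ell\in\{1,2,4,\dots\}$ with $\lambda(x)\leq2^\ell$. Then $\ell\leq2\rho$ and $\lambda(x)\geq2^{(\ell-1)/2}$. Fix $\ell$. Divide its points according to their dominant set $I$, and according to intervals of length $\ell$ for the numbers $\log x_j$, $j\notin I$. This gives $O((\rho/\ell)^{r-e})$ groups, each satisfying (8) with $R=2^\ell$.

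For such a point, $R\,P(x)$ contains $e$ independent lattice vectors. Every non-zero integral form therefore has $|a|_x\geq1/R$. By Lemma 3, each group is covered by $O(1)$ cubes, which we may subdivide into cubes of side $\ell/2$.

In each of these cubes choose one point of the group and take the hyperplane in its minima flag. Throughout that cube the top height is at most $e!\,2^{\ell/2}/2^{(\ell-1)/2}\leq2e!$. By induction, $O(\ell^k)$ flags of the hyperplane suffice for the cube. Since $k>r-e$, the total is

$$\sum_{\ell=1,2,4,\dots;\ \ell\leq2\rho}O\big((\rho/\ell)^{r-e}\,\ell^k\big)=O(\rho^k).$$

*Case 3: neither of the above.* Since $r\leq2k+2$, we have $e=k+2$ and $r-e=k$. We may suppose that all points of $X$ have the same dominant set $I$. For $x\in X$ put

$$\zeta=\max_{i\in I}|\gamma_i|x_i,\qquad\tau(x)=\big(\log(x_j/\zeta)\big)_{j\notin I}\in\mathbb R^k.$$

For any $\tau\in\mathbb R^k$ define

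$$w_i(\tau)=\min\Big(\frac1{|\gamma_i|},\ \min_{j\notin I}\frac{2^{\tau_j}}{|M_{ji}|}\Big)\qquad(i\in I),$$

omitting terms with $M_{ji}=0$. Let $\bar w(\tau)$ be the multiple of $w(\tau)$ for which $\lambda_e(P(\bar w(\tau)))=1$. Put $\mu(\tau)=-\log\lambda_1(P(\bar w(\tau)))$.

We have $x_i\leq\zeta w_i(\tau(x))$ for $i\in I$, with equality at an index attaining $\zeta$. Thus Lemma 2 applies to $x$ and $\zeta w(\tau(x))$, and it gives

$$x_i\leq2e^3\,\bar w_i(\tau(x))\qquad(i\in I).\tag{12}$$

If each component of $\tau$ changes by at most $s$, then each $\bar w_i$ changes by a factor of at most $4^s$, and $\mu$ changes by at most $2s$.

We now make a subdivision of Whitney's type. The points $\tau(x)$ lie in an ordinary cube in $\mathbb R^k$ whose side $s_0$ is a power of two with $2\rho\leq s_0<4\rho$. We call this cube and its subdivisions *cells*. Fix a constant $c_0$ with $2^{c_0}>e!$. Whenever a cell of side $s>1$ has $\mu<2s+c_0$ at its center, replace it by $2^k$ cells of side $s/2$. The sides of the final cells satisfy

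$$\sum s^k=s_0^k=O(\rho^k).\tag{13}$$

It is enough to find $O(s^k)$ flags for the points belonging to a final cell of side $s$. Let $\bar w^0$ and $\mu^0$ be the values at its center.

If $\mu^0<2s+c_0$, then $s=1$. By (12) and Property 1, the minima flag of $P(\bar w^0)$ fits the bodies of all these points.

Suppose instead that $\mu^0\geq2s+c_0$. Let $u$ be a lattice vector attaining $\lambda_1(P(\bar w^0))$. For each $\tau$ in the cell, Property 1 gives a non-zero integral form $a$ with $|a|_{\bar w(\tau)}\leq e!$. Then $|a(u)|\leq e!\,4^s2^{-\mu^0}<1$, and so $a(u)=0$.

For each $x$, let $y_i$ be $x_i/(2e^3)$ rounded down to a power of two. By (12) and Property 3,

$$y\leq\bar w(\tau(x)),\qquad P(y)\text{ contains no non-zero lattice vector.}\tag{14}$$

A flag which fits $P(y)$, or any larger body, fits $C_V(x)$. If our cell is the initial one, the vectors $y$ lie in a cube of side $O(s)$. Lemma 4 then gives $O(s^{e-2})=O(s^k)$ flags.

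If it is not the initial one, its parent was divided, and so $\mu^0=O(s)$. In this case we double entries of $y$, one at a time, for as long as (14) can be maintained. At the end, one of the following holds for each $i\in I$:

(i) $y_i>\bar w_i(\tau(x))/2$;

(ii) $y_i<|v_i|\leq2y_i$ for some $v$ in the set $Z=\Lambda\cap P(4^s\bar w^0)$.

In case (i), $\log y_i$ is within $O(s)$ of $\log\bar w^0_i$. For case (ii) we use a separation of scales in the spirit of A. Frank and Tardos [6].

By comparison of volumes, $P(\theta\bar w^0)$ contains at most $(2^{\mu^0+1}\theta+1)^e$ lattice points. Take any $e+1$ members of $Z$. Their $(A+1)^{e+1}$ combinations with coefficients in $\{0,\dots,A\}$ lie in $P((e+1)A4^s\bar w^0)$. For a suitable $A=2^{O(s)}$, two combinations must coincide. The members therefore satisfy a non-trivial integer relation with coefficients of absolute value at most $A$.

It follows that their values $|v_i|$ cannot all be non-zero and pairwise separated by factors greater than $eA$. Hence the logarithms of the non-zero values $|v_i|$, $v\in Z$, lie in at most $e$ intervals of length $O(s)$.

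The enlarged vectors $y$ thus lie in $O(1)$ cubes of side $O(s)$. Lemma 4 again gives $O(s^k)$ flags, and (13) completes the proof. q.e.d.

## IV.

We now pass from flags to formulas.

PROOF OF THEOREM 1: Let $V$ be the span of $\Lambda$. Lemmas 1 and 5 give $O(\rho^\kappa)$ flags for a finite set of unimprovable points in a cube of side $\rho$. By Property 3 there is a constant $H\geq1$ such that each of these points has, for its dominant set and one of the flags, all heights of $P(x)$ at most $H$.

Let $L=2^{d+1}H\Delta$. To each optimal solution $x^*$ associate the unimprovable point $x$ with

$$x_i=\min(x_i^*+\tfrac12,\ L).$$

These points form a finite set in a cube of side $O(\log2\Delta)$, so $O((\log2\Delta)^\kappa)$ flags suffice.

Fix a flag and a dominant set $I$. Choose a basis $v^1,\dots,v^d$ of $\Lambda$ whose first $j$ members generate $\Lambda\cap V_j$ for every $j$. By linear programming duality, for each $x$ belonging to this flag and this set there are vectors $q_j$, supported on $I$, such that

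$$q_j\cdot v^j=1,\qquad q_j\cdot v^i=0\quad(i<j),\qquad|q_j|_x\leq H.$$

We may take $q_j$ to be a basic solution, so that the coordinates in its support are independent on $V_j$. It is then determined by its support. There are only $O(1)$ possibilities for $(q_1,\dots,q_d)$.

For $j=d-1,\dots,1$, subtract from $q_j$ multiples of $q_{j+1},\dots,q_d$, in that order, with multipliers in $[0,1)$ chosen to make every $q_j\cdot v^i$ an integer. Now $|q_j|_x\leq2^dH$. The matrix $(q_j\cdot v^i)$ is integer and triangular with unit diagonal, so $\Lambda$ has a basis $g_1,\dots,g_d$ dual to the $q_j$.

The projection of $\Lambda$ on the coordinates $I$ has index at most $\Delta$ in $\mathbb Z^I$. Every non-zero entry of $q_j$ therefore has absolute value at least $1/\Delta$. Hence $q_j$ vanishes in every coordinate where $x_i=L$, and $|q_j\cdot x^*|\leq2^dH$.

Finally, if $x^*=\beta-\sum\xi_jg_j$, then the integer $\xi_j$ equals $q_j\cdot\beta-q_j\cdot x^*$. So (5) holds with $\delta_j=-\lfloor q_j\cdot x^*\rfloor$, which takes $O(1)$ values. q.e.d.

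PROOF OF THEOREM 2: Let $X$ consist of the $D$ points $x^*+(\frac12,\dots,\frac12)$, one for each class. Take $V=\mathbb R^r$ and $I=\{1,\dots,r\}$. Condition (8) is then vacuous.

For $\ell\geq1$, apply Lemma 3 with $R=2^\ell$. It gives $O(1)$ cubes of side $\ell$ and a set $A_\ell$ of $O(1)$ non-zero integral forms. By Lemmas 1 and 5 and the construction just given, a list $F_\ell$ of $O(\ell^\kappa)$ rounding formulas recovers every $x^*$ whose point lies in one of the cubes.

Discard any $a\in A_\ell$ for which no $x\in X$ has $|a|_x<2^{-\ell}$. The remaining forms satisfy

$$\textstyle\sum_i|a_i|<2^{1-\ell}.\tag{15}$$

Call $\beta$ *$\ell$-exceptional* if $a\cdot\beta$ is within $2^{-\ell}$ of an integer for some $a\in A_\ell$. The number $a\cdot\beta-a\cdot x^*$ is an integer. Hence, if $\beta$ is not $\ell$-exceptional, its point of $X$ lies in one of the cubes, and $F_\ell$ gives an optimal solution.

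The unit cubes centered at representatives of the $D$ classes tile the torus $\mathbb R^r/\Lambda$. A non-zero integral form is uniformly distributed modulo 1 on this torus. If $a\cdot\beta$ is within $2^{-\ell}$ of an integer, then by (15) the form is within $2^{1-\ell}$ of an integer on the whole unit cube about $\beta$. Each form therefore makes at most a fraction $2^{2-\ell}$ of the classes exceptional. Taking $\ell=\log(1/\varepsilon)+O(1)$ proves (a).

For (b), try $\ell=1,2,4,\dots$ until $\beta$ is not $\ell$-exceptional, and then evaluate $F_\ell$. Each test takes $O(1)$ operations. Stage $2\ell$ is reached for a fraction $O(2^{-\ell})$ of the classes. The average number of operations is thus

$$O\Big(1+\sum_{\ell}2^{-\ell}(2\ell)^\kappa\Big)=O(1).$$

The coefficients of an integral form are multiples of $1/D$. By (15), $A_\ell$ is empty once $\ell\geq1+\log D$. The procedure stops at the first such stage at the latest, and the bound on the table follows. q.e.d.

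As $b$ runs through the classes, so does $b^{(i)}$. The same procedure therefore evaluates the marginal revenue productivity (3), in the non-degenerate range, with an average number of operations depending only on $m$.

## V.

For the lower bound we pair activities so that the endowment fixes the total level of each pair. This places a problem with variable upper bounds inside (4). For $\kappa=1$, a related passage from three variables to two occurs in Scarf [14].

PROOF OF THEOREM 3: Let $g$ be a large integer and let $S=2^{\kappa g}$. Choose a prime $Q$ between $4\cdot5^{\kappa+1}S$ and $8\cdot5^{\kappa+1}S$. For $s\in\{1,\dots,g\}^\kappa$ put

$$T_i=2^{s_i}\quad(1\leq i\leq\kappa),\qquad T_0=S/(T_1\cdots T_\kappa).$$

Choose $\alpha_1,\dots,\alpha_\kappa$ independently and uniformly modulo $Q$, and consider

$$v_0+\alpha_1v_1+\dots+\alpha_\kappa v_\kappa\equiv0\pmod Q.\tag{16}$$

A non-zero integer vector with all $|v_i|<Q$ satisfies (16) with probability at most $1/Q$.

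Call $s$ *good* if (16) has no non-zero solution with $|v_i|\leq T_i$ for $0\leq i\leq\kappa$. Each $s$ fails to be good with probability at most $1/4$. The probability that (16) has a non-zero solution with $v_0=0$ and all $|v_i|\leq2^{g+1}$ is also at most $1/4$. By Markov's inequality, we can fix the $\alpha_i$ so that at least half of the $s$ are good and no solution of the second kind exists.

Since $r\geq2\kappa+1$, we may name some of the coordinates $x_0,x_1,\dots,x_\kappa,x_1',\dots,x_\kappa'$ and call the rest idle. Consider the $r-\kappa-1$ quantities consisting of the sums $x_i+x_i'$ and the idle coordinates. Define $\Lambda$ by the following conditions:

(i) $(x_0,\dots,x_\kappa)$ satisfies (16);

(ii) a chosen $r-d$ of these quantities are zero;

(iii) the other $d-\kappa-1$ are divisible by $Q$.

Then $\Lambda$ has rank $d$ and $\Delta=Q^{d-\kappa}$. Take $g$ as large as possible subject to $\Delta\leq\Delta_0$, so that $g$ is at least a constant times $\log\Delta_0$. Give $x_0$ the cost 1 and every other coordinate the cost $Q$.

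For $0\leq y<Q$, let $\beta(s,y)$ have the entry $y$ in the place of $x_0$, the entry $T_i$ in the place of $x_i'$, and zeros elsewhere. This vector is itself feasible. An optimal solution therefore has $x_i+x_i'=T_i$ and zero idle coordinates, since anything else costs at least $Q$ more in those coordinates. The optimal value is

$$Q\sum_{i=1}^\kappa T_i+\text{Min}\Big\{x_0\geq0:\ x_0+\sum_{i=1}^{\kappa}\alpha_ix_i\equiv y\ (\text{mod }Q),\ \ 0\leq x_i\leq T_i\ (1\leq i\leq\kappa)\Big\}.\tag{17}$$

Let $s$ be good. Let $U_s$ be the set of the $S$ integer vectors $u=(u_0,\dots,u_\kappa)$ with $0\leq u_i<T_i$. Let $y(u)$ be the remainder of $u_0+\sum\alpha_iu_i$ modulo $Q$. For $y=y(u)$ the minimum in (17) is $u_0$, because a better solution would differ from $u$ by an excluded solution of (16).

Now take one formula $f$ with at most $K$ integer parts. Let $E_s$ be the set of $u\in U_s$ for which $f$ gives the optimal value at $\beta(s,y(u))$. For good $s$ and $s'$ we count the sums $u+u'$ with $u\in E_s$ and $u'\in E_{s'}$. Write $\beta,\beta'$ for the corresponding right-hand sides.

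The vector $\beta+\beta'$ takes fewer than $2Q$ values. Given this vector and the sums $\nu_i+\nu_i'$ for $i<j$, the sum $\nu_j+\nu_j'$ lies in a known half-open interval of length 2. Hence the pair

$$\big(\beta+\beta',\ f(\beta)+f(\beta')\big)$$

takes at most $2^{K+1}Q$ values.

This pair determines $u_0+u_0'$, and it determines $\sum\alpha_i(u_i+u_i')$ modulo $Q$. Since (16) has no solution of the second kind, it determines $u+u'$.

Write $|s-s'|=\max_i|s_i-s_i'|$, and let $T_i'$ be the bounds belonging to $s'$. Each value of $u+u'$ arises from at most

$$\prod_{i=0}^\kappa\min(T_i,T_i')\leq S\,2^{-|s-s'|}$$

pairs $(u,u')$. Since $Q=O(S)$, we obtain

$$\frac{|E_s|}{S}\cdot\frac{|E_{s'}|}{S}=O\big(2^{K-|s-s'|}\big).\tag{18}$$

Choose $s'$ with $|E_{s'}|$ largest. Then $|E_s|/S$ is at most 1, and by (18) it is $O(2^{(K-|s-s'|)/2})$. Summing over good $s$ gives

$$\sum_s|E_s|/S=O((K+1)^\kappa).$$

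The $F$ formulas together must account for all of $U_s$, for each of at least $g^\kappa/2$ good vectors $s$. This proves (7).

If $r=d$, take $n=m=r$. Let the columns of $B$ be a basis of $\Lambda$, let $N$ be the identity, and put $c_B=\pi B$ and $c_N=0$. Then (2) is exactly (4), with $b=\beta$. Adding one large multiple of the sum of the columns of $B$ to all the $\beta(s,y)$ makes them non-degenerate. It changes neither $\phi$ nor the argument. q.e.d.

Taking $\Delta_0$ just below $1/\varepsilon$ shows that the order in Theorem 2(a) is also exact, since no class may then be omitted.

## VI.

A small instance shows how the need for many formulas arises. Let $n=m=3$, let $N$ be the identity, and let the columns of $B$ generate the lattice

$$x_0+8x_1\equiv0,\qquad x_1+x_1'\equiv0\pmod{21}.$$

Thus $D=441$. Take $p^*=\pi=(1,21,21)$. For an endowment congruent to $(y,0,T)$, with $0\leq y,T\leq20$, we have $\phi=21T+x_0$. Here $x_0$ is the least remainder of $y-8x_1$ modulo 21 over $0\leq x_1\leq T$.

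Put $\nu_1=\lfloor y/8\rfloor$ and $\nu_2=\lfloor(y-8\nu_1)/3\rfloor$. Table 1 gives the optimal programs for $y=20$. Its last column is the marginal revenue productivity of the third resource, computed from (3).

TABLE 1

| $T$ | $x_1$ | $x_0$ | A formula giving $x_1$ | $MRP_3$ |
|---|---|---|---|---|
| 0 | 0 | 20 | $0$ | 8 |
| 1 | 1 | 12 | $\nu_1-1$ | 8 |
| 2–4 | 2 | 4 | $\nu_1$ | 3 at $T=4$, otherwise 0 |
| 5–12 | 5 | 1 | $\nu_1+3\nu_2$ | 1 at $T=12$, otherwise 0 |
| 13–19 | 13 | 0 | $8y-21\lfloor8y/21\rfloor$ | 0 |

As $T$ grows, longer substitutions between the paired activities become feasible, and a different formula takes over. Inequality (18) is the general form of this observation. A formula with few integer parts cannot be correct for a large share of the endowments at two widely different scales. With $\kappa$ pairs there are $\kappa$ scales to be chosen independently.

## VII.

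For a fixed number $m$ of non-basic activities, the periodic correction to the linear programming prices requires, in the worst case, a number of rounding formulas of the order $(\log D)^{\lfloor(m-1)/2\rfloor}$. The break which Frank met between $m=2$ and $m=3$ is therefore a property of the value function itself. If some criterion kept all his variables $x$ non-negative for every $b$, it would give a single formula with $K\leq m$. For $m\geq3$ and large $D$, this contradicts (7).

The endowments which require many formulas are nevertheless rare. For every program of the form (1), a list whose length depends only on $m$ and $\varepsilon$ handles all but a fraction $\varepsilon$ of the classes. When degenerate endowments are included, Theorem 1 still gives an upper bound, with exponent $\min(m-1,\lfloor(n+m-1)/2\rfloor)$ on $\log 2\Delta$.

The constants in our bounds grow rapidly with the dimension, and we have not estimated the time needed to prepare the lists. Our formulas are obtained from successive minima rather than by Frank's pivoting rule. We have not treated his further question, whether cuts of his kind can be chosen separately for each particular $b$.

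## BIBLIOGRAPHY

[1] I. Bárány, R. Howe, and L. Lovász, "On Integer Points in Polyhedra: A Lower Bound," *Combinatorica*, vol. 12 (1992).

[2] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Berlin, Springer, 1959.

[3] W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid, "On Integer Points in Polyhedra," *Combinatorica*, vol. 12 (1992).

[4] F. Eisenbrand, "Fast Integer Programming in Fixed Dimension," *Proceedings of the European Symposium on Algorithms*, 2003. (Solves a single program with fixed numbers of variables and constraints, without prepared tables, in a number of arithmetic operations linear in its encoding length; compare Theorem 2(b).)

[5] F. Eisenbrand and G. Shmonin, "Parametric Integer Programming in Fixed Dimension," *Mathematics of Operations Research*, vol. 33 (2008).

[6] A. Frank and É. Tardos, "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization," *Combinatorica*, vol. 7 (1987).

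[7] C. R. Frank, Jr., "Integer Programming, Marginal Revenue Productivity, and Pricing of Resources," Economic Growth Center, Yale University, Center Discussion Paper No. 4, March 31, 1966.

[8] R. E. Gomory, "On the Relation between Integer and Non-integer Solutions to Linear Programs," *Proceedings of the National Academy of Sciences*, vol. 53 (1965).

[9] J. E. Graver, "On the Foundations of Linear and Integer Linear Programming I," *Mathematical Programming*, vol. 9 (1975).

[10] A. C. Hayes and D. G. Larman, "The Vertices of the Knapsack Polytope," *Discrete Applied Mathematics*, vol. 6 (1983).

[11] R. Kannan, "Lattice Translates of a Polytope and the Frobenius Problem," *Combinatorica*, vol. 12 (1992).

[12] H. W. Lenstra, Jr., "Integer Programming with a Fixed Number of Variables," *Mathematics of Operations Research*, vol. 8 (1983).

[13] Ö. J. Rødseth, "On a Linear Diophantine Problem of Frobenius," *Journal für die reine und angewandte Mathematik*, vol. 301 (1978).

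[14] H. E. Scarf, "Integral Polyhedra in Three Space," *Mathematics of Operations Research*, vol. 10 (1985).

[15] V. N. Shevchenko, "On the Number of Extreme Points in Integer Programming," *Kibernetika*, no. 2 (1981).
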